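# Node-wise Filtering on Sparse Block Models: A Mixture of Adjacency Filters Matches Linear Message Passing for Weak Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A node-wise filter gives each node its own polynomial of the graph matrix. Unlike attention, it cannot reweight individual edges, so it seems unable to tell homophilic paths from heterophilic ones. We show that on sparse random graphs it can. We study a two-class contextual block model with a common constant expected degree, finitely many observed communities, and an arbitrary nonzero homophily level for each pair of communities. In the limit of weak features, a top-1 mixture of polynomial filters of the unnormalized adjacency matrix attains exactly the smallest mean squared error of any linear local rule. It succeeds down to the threshold below which every local graph neural network fails. If all homophily levels have the same magnitude, experts with a nonlinear readout are optimal, in the same limit, among all local rules. In contrast, global filters of every order can fail arbitrarily far above the threshold, and so can node-wise filters on regular trees. The proof uses localized modes of the graph as probes that a distant node can address by frequency. The order and number of the experts do not depend on the graph size, but we give no bound on them and do not analyze training.

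## 1 Introduction

Graph Neural Networks (GNNs) can adapt to a mixture of homophily and heterophily in two ways. They can gate the *messages*, as attention and signed propagation do. Or they can leave the propagation unchanged and gate the *filter*. Han et al. [1] proposed the second design as Node-MoE, in which a gate routes each node to one of several spectral experts. Their theorem compares one low-pass filter with an oracle choice between two one-hop filters, on graphs of diverging degree. It leaves open how much node-wise filtering can achieve.

There is reason for pessimism. A filter of order $K$ has $K+1$ coefficients, whereas a $K$-hop neighborhood in a graph of mean degree $d$ has about $d^K$ nodes. Under mixed patterns, the right sign for each of these nodes depends on the whole path leading to it.

A toy example shows both the obstacle and a way around it. Let a node $o$ have a homophilic neighbor $a$ and a heterophilic neighbor $b$, so that the useful statistic is $X_a-X_b$. Every polynomial of the adjacency matrix $A$ weights $a$ and $b$ equally at $o$. Now attach one leaf to $b$. The filter $5A-2A^3$ then outputs exactly $X_a-X_b$ at $o$. An irregularity unrelated to the labels has made the two neighbors separately addressable.

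**Present work.** We prove that sparse block models contain enough such irregularities. When communities are observed and features are weak, gating the filter is as accurate as any linear gating of the messages. We compute the common optimum and its threshold. The filters read features near rare subgraphs that resonate at high frequencies, and above the threshold these readings suffice to reach the linear optimum. We also show that the result can fail without the gate or without the irregularity, and we find the threshold for a gate that sees only the graph.

## 2 Preliminary

**Notations.** $A$ is the unnormalized adjacency matrix and $\delta_v$ is the indicator vector of node $v$. In a tree rooted at $o$, $|uv|$ is the distance between $u$ and $v$, $|v|=|ov|$, $v^-$ is the parent of $v$, and $T_v$ is the subtree below $v$. Positive constants $c,C$ may change from line to line.

### 2.1 Structural Patterns and Architectures

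**Definition 1 (sparse mixed-pattern CSBM).** Fix $d>1$, a positive probability vector $\rho$ on $[q]$, and symmetric $q\times q$ matrices $Q,\theta$ with entries $Q>0$ and $0<|\theta|<1$. Assume that $P(a,a')=Q(a,a')\rho_{a'}$ is a stochastic matrix. Each of $n$ nodes independently receives an observed community $\sigma_i\sim\rho$ and an independent hidden uniform label $y_i\in\{\pm1\}$. Edges appear independently with probabilities
$$\frac dn\,Q(\sigma_i,\sigma_j)\bigl(1+\theta(\sigma_i,\sigma_j)y_iy_j\bigr).$$
The features are $X_i=\varepsilon y_i+\xi_i$, with independent standard Gaussian $\xi_i$.

Positive entries of $\theta$ are homophilic and negative entries are heterophilic. The case $q=1$ is the usual sparse contextual stochastic block model (CSBM).

**Architectures.** A *gate* $j(i)\in[m]$ is a function of the $L$-hop neighborhood of $i$ and its communities. It sees neither labels nor $X$. We compare five classes of rules.

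- **glob:** $\hat y=f(A)X$ for one polynomial $f$.
- **node:** $\hat y_i=(f_{j(i)}(A)X)_i$ for polynomials $f_1,\dots,f_m$.
- **node+:** $\hat y_i=H_{j(i)}\bigl(X_i,(AX)_i,\dots,(A^KX)_i\bigr)$ for continuous $[-1,1]$-valued readouts $H_1,\dots,H_m$.
- **lin:** $\hat y_i=\sum_v w_{iv}X_v$, summed over the $L$-hop neighborhood. The weights are arbitrary functions of that neighborhood and its communities, bounded by a polynomial in its size.
- **all:** any bounded measurable function of the $L$-hop neighborhood, its communities and its features.

A rule may depend on the model parameters, but not on $n$. We measure a class by its best explained variance,
$$V_{\mathcal C}(\varepsilon)=\sup_{\text{rules in }\mathcal C}\ \lim_{n\to\infty}\Bigl(1-\tfrac1n\mathbb E\|\hat y-y\|^2\Bigr).$$
Without the graph, this quantity is $O(\varepsilon^2)$.

**Limit tree.** Neighborhoods converge to a Galton–Watson tree $(T,o)$ with Poisson$(d)$ offspring. Communities follow the Markov kernel $P$, and a child keeps its parent's label with probability $(1+\theta)/2$. By uniform integrability, the limiting error of a rule is its error at $o$. Write $\mathcal O=(T,\sigma)$. Then
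$$\Theta_{uv}:=\mathbb E[y_uy_v\mid\mathcal O]$$
is the product of $\theta$ along the path from $u$ to $v$.

The tree satisfies the mass transport principle $\mathbb E\sum_vF(o,v)=\mathbb E\sum_vF(v,o)$ [2]. In particular, a property that holds almost surely at the root holds almost surely at every node.

### 2.2 Analysis based on the sparse CSBM

Let $\kappa$ be the spectral radius of the matrix $\bigl(dP(a,a')\theta(a,a')^2\bigr)$. Following [3], give the edge $v^-v$ the resistance $(1-\Theta_{v^-v}^2)/\Theta_{ov}^2$, and let $\mathcal R\le\infty$ be the effective resistance from $o$ to infinity. Define
$$V_*=\mathbb E\frac1{1+\mathcal R},\qquad V_B=\lim_{L\to\infty}\mathbb E\Bigl[\mathbb E\bigl[y_o\mid\mathcal O,(y_v)_{|v|=L}\bigr]^2\Bigr].$$

**Theorem 1.** *In the model of Definition 1:*

1. *If $\kappa>1$, then $V_{\rm node}(\varepsilon)\ge V_*>0$ for every $\varepsilon>0$, and*
$$\lim_{\varepsilon\to0}V_{\rm node}(\varepsilon)=\lim_{\varepsilon\to0}V_{\rm lin}(\varepsilon)=V_*.$$
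2. *If $\kappa>1$ and $|\theta|$ is constant, then $V_*\ge1-1/\kappa$ and*
$$\lim_{\varepsilon\to0}V_{\rm node+}(\varepsilon)=\lim_{\varepsilon\to0}V_{\rm all}(\varepsilon)=V_B.$$
3. *If $\kappa<1$, then $V_{\rm all}(\varepsilon)\to0$ as $\varepsilon\to0$.*

Appendix A gives the proof. The upper bounds are routine consequences of the theory of reconstruction on trees. The new content is that node-wise filters attain them, although every propagation step treats all edges alike.

## 3 The Proposed Method

We work on the limit tree. The gate reduces the problem to finding one good polynomial for each realization of $\mathcal O$, and we then construct that polynomial.

### 3.1 Gating Model

For an expert $e$, meaning a polynomial or a readout, let $r_e(\mathcal O)$ be its mean squared error at $o$ given $\mathcal O$.

**Lemma 1.** *For the classes node and node+, $1-V(\varepsilon)\le\mathbb E\inf_er_e(\mathcal O)$. The same holds for gates that see no communities, with $T$ in place of $\mathcal O$.*

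*Proof.* List a countable dense family of experts $e_1=0,e_2,\dots$, using locally uniform convergence for readouts. Each $r_{e_j}$ depends on a neighborhood of finite radius. Let the gate select a minimizer among the first $m$ experts. Its error $\mathbb E\min_{j\le m}r_{e_j}$ decreases to $\mathbb E\inf_er_e$. ∎

### 3.2 Expert Models

Let $\mathcal K_x$ be the closure in $\ell^1(T)$ of $\{f(A)\delta_x: f\text{ a polynomial}\}$. The weight vector $w/\varepsilon$ has conditional error
$$\mathbb E\bigl[(y_o-\langle w,y\rangle)^2\mid\mathcal O\bigr]+\|w\|_2^2/\varepsilon^2. \tag{1}$$
This is continuous in $\ell^1$, so polynomial filters approach it for every $w\in\mathcal K_o$.

Given $\mathcal O$, call a random variable $Z$ *readable* if it is an $L^2$ limit of $\langle w_k,y\rangle$ with $w_k\in\mathcal K_o$ and $\|w_k\|_2\to0$. Readable variables form a linear space. For every $\varepsilon>0$, each of them is an $L^2$ limit of filter outputs $(f(A)X)_o$.

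Suppose that $\kappa>1$. Let $h>0$ be the Perron eigenvector of the matrix defining $\kappa$, normalized in $L^2(\rho)$. The Kesten–Stigum limits [4] are
$$W_v=\lim_{r\to\infty}\kappa^{-r}\sum_{x\in T_v,\,|vx|=r}\Theta_{vx}h(\sigma_x)y_x,\qquad W=W_o.$$
They weight each path separately, as message gating would.

**Probes.** A *field* $u$ assigns a real vector $u^x$ to $(\mathcal O,x)$, measurably and equivariantly under isomorphisms, such that
$$\|u^x\|_x:=\sum_pb^{|xp|}|u^x(p)|\le C_u,\qquad b=2/\min|\theta|,$$
for a deterministic $C_u$. Put $\alpha(u)=\mathbb E[\langle u^o,y\rangle W]$.

**Proposition 1.** *If $\kappa>1$, there is a field $u$ with $\alpha(u)\ne0$ such that, almost surely, $u^x\in\mathcal K_v$ for all nodes $x,v$.*

Thus a positive fraction of the nodes carry a localized vector that a filter at any other node can isolate, however distant that node is. Averaging these probes gives the following.

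**Proposition 2.** *If $\kappa>1$, then almost surely every $W_v$ is readable.*

The proofs are in Appendices B and C.

## 4 Ablation Analysis

We now remove the gate, its access to communities, and the irregularity of the graph. Call a rule *blind* if it does not use $\sigma$. The matrix $\bigl(P(a,a')\theta(a,a')\bigr)$ is self-adjoint on $L^2(\rho)$, so
$$\mathbb E[y_uy_v\mid T]=\sum_kc_k\lambda_k^{|uv|},\qquad c_k>0,\quad\sum_kc_k=1, \tag{2}$$
with distinct $\lambda_k\in(-1,1)$. Let $\kappa_0=d\max_k\lambda_k^2$.

**Theorem 2.**

1. *If $\kappa_0<1$, every blind linear rule explains a variance of at most $\varepsilon^2/(1-\kappa_0)$. This includes global filters of every order.*
2. *If $\kappa_0>1$, there is $c>0$ such that, for every $\varepsilon>0$, some blind node-wise filter explains a variance of at least $c$.*
3. *Let $d$ be an integer and replace $T$ by the $(d+1)$-regular tree. If $\kappa_0<1$, then, even with observed communities,*
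$$V_{\rm node}(\varepsilon)\le\frac{\varepsilon^2}{(1-\kappa_0)(1-\max\theta^2)}.$$

Appendix D gives the proof.

The gap can be almost total. Take $q=2^k$ equally likely communities, $Q\equiv1$, and $\theta$ equal to $\lambda$ times the Sylvester–Hadamard matrix. Half of the communities are internally homophilic and half are heterophilic. Here $\kappa=d\lambda^2$ and $\kappa_0=\kappa/q$. For $1<\kappa<q$ we obtain $V_{\rm glob}(\varepsilon)\to0$, while $V_{\rm node}(\varepsilon)\ge1-1/\kappa$.

## 5 Related Works

Node-variant filters were studied by Segarra, Marques and Ribeiro [5] and brought into GNNs in [6]. On a finite graph with simple spectrum and nowhere vanishing eigenvectors, interpolation realizes any linear map, using $n$ filters of order $n-1$. Our filters and gates are fixed before $n$ grows. Node-MoE [1] and the pre-propagation mixtures of [7] are practical designs that gate filters. For sparse CSBMs, the architectures of [8, 9] aggregate by distance from the node, which polynomials of $A$ do not directly provide.

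The upper bounds and the resistance formula come from [3], and part 2 of Theorem 1 uses the uniqueness theorem of Yu and Polyanskiy [10]. Localized eigenvectors are usually treated as the reason that spectral methods fail on sparse graphs [11, 12]. Here they are the resource.

Appendix B borrows fractional moments from Aizenman and Molchanov [13] and the transfer-matrix treatment of singular disorder from [14]. Proposition 1 is related to cyclicity of site vectors in the Anderson model [15], but we need $\ell^1$ approximation and have no continuous potential. The spectrum of Galton–Watson trees is studied in [16, 17, 18], and pure point spectrum at high energy is predicted in [17]. Our spectral lemmas are tools in that line of work, and we prove only what the probes require.

## 6 Conclusion

In the sparse CSBM with observed communities and weak features, node-wise adjacency filters match all linear message passing. With readouts and constant $|\theta|$, they match all local rules. These are statements about expressive power: the probes are very rare, and we expect the filters to have very high order. We do not treat normalized adjacency matrices, the critical case $\kappa=1$, or global filters when $\kappa_0\ge1$.

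# Appendix

## A Proof of Theorem 1

We first record the standard martingale facts for $\kappa>1$. Let $B=(dP\theta^2/\kappa)$, with entrywise products. Let $\mathcal F_j$ contain the first $j$ generations with their communities and labels. Put
$$M_r(\phi)=\kappa^{-r}\sum_{|x|=r}\Theta_{ox}\phi(\sigma_x)y_x.$$
Then $\mathbb E[M_r(\phi)\mid\mathcal F_j]=M_j(B^{r-j}\phi)$. The $j$-th increment is a sum of conditionally independent centered terms, one for each node of generation $j-1$, and has second moment $O(\kappa^{-j})$. Since $B^k\phi\to\langle\phi,h\rangle_\rho h$,
$$M_r(\phi)\to\langle\phi,h\rangle_\rho W\ \text{ in }L^2,\qquad \mathbb E[W\mid\sigma_o,y_o]=h(\sigma_o)y_o. \tag{3}$$
The variable $N_r=\kappa^{-r}\sum_{|x|=r}\Theta_{ox}^2$ is comparable to $\mathbb E[y_oM_r(h)\mid\mathcal O]$, so it is bounded in $L^2$.

### A.1 Proof of part 1

Given $\mathcal O$, the innovations $y_v-\Theta_{v^-v}y_{v^-}$ are orthogonal to each other and to $y_o$. Their variances are at least $1-\max\theta^2$.

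Let $Y_L$ be the projection of $y_o$ on the closed span of $\{y_v:|v|\ge L\}$. By orthogonality, $Y_L=\sum_{|v|=L}a_vy_v$, where the coefficients depend only on the first $L$ generations of $\mathcal O$. The spans decrease, so $Y_L\to Y_\infty$ in $L^2$.

A combination of generation $L$ with covariance one with $y_o$ corresponds to a unit flow from $o$ to that generation. Its second moment is one plus the energy of the flow. Thomson's principle therefore gives $\mathbb EY_\infty^2=V_*$. Since $W$ lies in all the spans,
$$V_*\ge(\mathbb Ey_oW)^2/\mathbb EW^2>0. \tag{4}$$

*Upper bound.* Let $n_L$ count the nodes of depth less than $L$. For any weights $w$, with conditional $L^2$ norms,
$$\|y_o-Y_L\|\le\|y_o-\varepsilon\langle w,y\rangle\|+\varepsilon\sqrt{n_L}\,\|w\|_2.$$
By Cauchy–Schwarz, the conditional error of $\langle w,X\rangle$ is at least $\|y_o-Y_L\|^2/(1+\varepsilon^2n_L)$. Letting $\varepsilon\to0$ and then $L\to\infty$ gives $\limsup V_{\rm lin}\le V_*$.

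*Lower bound.* The component of $Y_\infty$ on the innovations of generation $L$ tends to zero in $L^2$. Hence so does that of $Y_L$, and $\mathbb E\sum_{|v|=L}a_v^2\to0$.

By Proposition 2, $Z_L=\sum_{|v|=L}a_vW_v/h(\sigma_v)$ is readable. Given $\mathcal F_L$, the variables $W_v/h(\sigma_v)$ are independent, with means $y_v$ and bounded variances. Thus $\mathbb E(Z_L-Y_L)^2\to0$. Lemma 1 and (1) give
$$1-V_{\rm node}(\varepsilon)\le\mathbb E(y_o-Z_L)^2\to1-V_*.$$
Finally, $V_{\rm node}\le V_{\rm lin}$. ∎

### A.2 Proof of parts 2 and 3

Reveal $\mathcal O$ and the labels of generation $L$. Deeper features are then irrelevant to $y_o$. The likelihood ratios of the finitely many remaining features tend to one as $\varepsilon\to0$. Hence
$$\limsup_{\varepsilon\to0}V_{\rm all}(\varepsilon)\le\mathbb Em_L^2,\qquad m_L=\mathbb E[y_o\mid\mathcal O,(y_v)_{|v|=L}]. \tag{5}$$
Evans et al. [3] proved that $\mathbb E[|m_L|\mid\mathcal O]^2\le2\sum_{|v|=L}\Theta_{ov}^2$. So $\mathbb Em_L^2\le C\kappa^{L/2}$, which proves part 3.

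Now let $|\theta|$ be constant and $\kappa>1$. Then $h=1$ and $\mathbb EW^2=\sum_{j\ge0}\kappa^{-j}$, so (4) gives $V_*\ge1-1/\kappa$.

The spins $\operatorname{sgn}(\Theta_{ov})y_v$ form a homogeneous broadcast process. We use the following theorem [10]. Suppose that the spins of generation $L$ of such a process on a Poisson tree are observed through independent copies of a fixed nontrivial binary symmetric-input channel. Then the law of the root posterior has the same limit, as $L\to\infty$, as under exact observation.

The variables $\operatorname{sgn}(\Theta_{ov})W_v$, $|v|=L$, are such observations by (3). Therefore the best function of $\mathcal O$ and $(W_v)_{|v|=L}$ explains a variance of at least $V_B-o(1)$.

Given $\mathcal O$, approximate this function by a continuous $[-1,1]$-valued one, and replace each $W_v$ by a filter output using Proposition 2. Lemma 1 gives $V_{\rm node+}(\varepsilon)\ge V_B$. Together with (5), this proves part 2. ∎

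## B Proof of Proposition 1

The operator $A$ is almost surely essentially self-adjoint on $\ell^2(T)$; see [17]. For $\operatorname{Im}z>0$, let $G(z)=(A-z)^{-1}$. Let $G^v$ be the resolvent of $T_v$, and put $g_v=G^v_{vv}$ and $g=g_o$. Schur complements give
$$g_v=-\frac1{z+\Sigma_v},\qquad\Sigma_v=\sum_{j:\,j^-=v}g_j,\qquad G_{ov}=(-1)^{|v|}\prod_{x\in[o,v]}g_x. \tag{6}$$
We allow complex coefficients in $\mathcal K_x$ here. Taking real parts recovers real filters.

### B.1 Decay of the resolvent

An *$N$-block* is a path $1,\dots,N$, rooted at $1$, with an independent Galton–Watson tree grown from each of its nodes. Let $\nu_i$ count its closed walks of length $2i$ from the root.

**Lemma 2.** *For $j<N$, the vector $(\nu_1,\dots,\nu_j)$ takes any prescribed value with probability at most $C_de^{-dj}$, where $C_d$ depends only on $d$.*

*Proof.* Let $Z_i$ be the size of generation $i$. Given the earlier generations, $Z_i-1$ is Poisson$(dZ_{i-1})$ and $\nu_i-Z_i$ is determined. Prescribing $\nu_i$ therefore prescribes $Z_i=k+1$ for some $k$.

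Put $k_0=\lceil e^{2d}\rceil$, $\psi(Z)=d^{-\min(Z,k_0)}$ and $Z=Z_{i-1}\ge1$. We claim that
$$\mathbb P(\mathrm{Poi}(dZ)=k)\,\psi(k+1)\le e^{-d}\psi(Z).$$
If $k\ge k_0$, the probability is at most $(2\pi k)^{-1/2}\le e^{-d}$, and $\psi(k+1)\le\psi(Z)$. If $k<k_0$, the left side equals
$$d^{-1}e^{-(d-1)Z}\,\mathbb P(\mathrm{Poi}(Z)=k)\le(ed)^{-1}(de^{1-d})^Zd^{-Z}\le e^{-d}\psi(Z),$$
because $de^{1-d}\le1$. Iterate the claim and use $d^{-k_0}\le\psi\le1$. ∎

**Lemma 3.** *Fix $C_0$. For all large $R$, with $s=d/(2\log R)$, there is $C$ such that*
$$\mathbb E\sum_v\Bigl(b^{|v|}\Bigl|\frac{G_{ov}(z)}{g(z)+i}\Bigr|\Bigr)^s\le C$$
*whenever $\operatorname{Im}z>0$, $R/2\le|z|\le4R$ and $\mathbb E|zg(z)|^{1/2}\le C_0$.*

*Proof.* By the Poisson Palm formula, the expected sum over $|v|=r$ is $d^r$ times an expectation over an $(r+1)$-block. Eliminating the side branches leaves i.i.d. potentials $U_k$ on the path, distributed as $z+\Sigma_o$.

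Number the path from $v$ to $o$. Set $D_{-1}=0$, $D_0=1$ and $D_k=U_kD_{k-1}-D_{k-2}$. Then $|G_{ov}|=1/|D_{r+1}|$ and $|g|=|D_r/D_{r+1}|$. In the maximum norm,
$$|G_{ov}/(g+i)|\le\|(D_{r+1},D_r)\|^{-1}.$$

Let $M=M_N\cdots M_1$, where $M_k=\begin{pmatrix}U_k&-1\\1&0\end{pmatrix}$. We show that, for some $N=N(d)$ and all large $R$,
$$\sup_{\|a\|=1}\mathbb E\|Ma\|^{-s}\le d^{-N}/2. \tag{7}$$
We always have $\|Ma\|^{-1}\le\prod_k(1+|U_k|)$. For large $R$, Jensen's inequality gives
$$\mathbb E(1+|U_k|)^{2s}\le(3\sqrt R)^{4s}\le2e^d.$$
Given (7), independence of successive blocks therefore bounds the contribution of generation $r$ by $Cb^{sr}2^{-r/N}$. This is summable for large $R$.

To prove (7), call the $N$-block *good* if it has at most $K$ nodes within depth $N+1$, and $|zg_x|\le K$ at every node of depth $N+1$. The probability of a bad block tends to zero as $K\to\infty$, uniformly in $z$. By Cauchy–Schwarz, we can choose $K=K(d,N,C_0)$ so that bad blocks contribute at most $d^{-N}/4$.

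Let $\gamma$ be the root resolvent entry of a good block. The recursion (6) reads $-zg_x=(1-z^{-2}\sum_j(-zg_j))^{-1}$. Iterating it from depth $N+1$ gives
$$U_k=z+O(R^{-1}),\qquad -z\gamma=\sum_{i=0}^N\nu_iz^{-2i}+O(R^{-2N-2}),$$
with constants depending only on $K$ and $N$. The $\nu_i$ are bounded integers. So for large $R$, any $\zeta\in\mathbb C$ and any $j<N$, all good blocks with $|\gamma-\zeta|\le|z|^{-2j-2}$ share the same $\nu_1,\dots,\nu_j$. By Lemma 2,
$$\mathbb P\bigl(\text{good},\ |\gamma-\zeta|\le|z|^{-2j-2}\bigr)\le C_de^{-dj}. \tag{8}$$

The first coordinate of $Ma$ is $D_N(a_1+\gamma a_2)$. On good blocks, $|D_N|\ge|z|^N/2$ and $\|M^{-1}\|\le2|z|^N$. Hence
$$\|Ma\|\ge\tfrac12|z|^N\max\bigl(|a_1+\gamma a_2|,\,|z|^{-2N}\bigr).$$
If $|a_1|=1$, then $|a_1+\gamma a_2|\ge1/2$. Otherwise $|a_2|=1$, and (8) applies with $\zeta=-a_1/a_2$. In both cases good blocks contribute at most
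$$2^s|z|^{-Ns}\Bigl(|z|^{2s}+C_d\sum_{j<N}|z|^{(2j+4)s}e^{-dj}\Bigr).$$
As $R\to\infty$, we have $|z|^s\to e^{d/2}$ uniformly. The bound thus tends to $e^{-dN/2}(e^d+C_dNe^{2d})$. Since $de^{-d/2}\le2/e<1$, this is below $d^{-N}/4$ for a suitable $N(d)$. Choosing $N$, then $K$, then $R$ proves (7). ∎

### B.2 Resolvents at real frequencies are limits of filters

For $\omega\in[R,2R]$, let $\Gamma_\omega=\{x+i\eta:|x-\omega|<\eta<R\}$ and $g^*(\omega)=\sup_{\Gamma_\omega}|g|$. The function $g$ is the Cauchy transform of a probability measure. It therefore has finite boundary values almost everywhere and satisfies the weak-type bound [19, Ch. I, III]
$$\operatorname{Leb}\{\omega:g^*(\omega)>t\}\le C/t, \tag{9}$$
with an absolute constant $C$.

**Lemma 4.** *For large $R$ there is a set $\Omega\subset[R,2R]$ of positive measure with the following property. For each $\omega\in\Omega$, almost surely, the entries of $G(\omega+i0)$ are real and nonzero, and for all $x$,*
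$$\|G(\omega)\delta_x\|_x<\infty,\qquad G(\omega)\delta_x\in\mathcal K_x.$$

*Proof.* By (9), the average of $\mathbb E(Rg^*(\omega))^{1/2}$ over $[R,2R]$ is bounded by an absolute constant. So on a set $\Omega$ of measure at least $R/2$, Lemma 3 applies throughout $\Gamma_\omega$, with an absolute $C_0$. Remove a null set so that $g(\omega+i0)$ is almost surely finite for each $\omega\in\Omega$. By (6), all $G_{ov}(\omega)$ are then finite and nonzero. It suffices to treat $x=o$.

*Large imaginary part.* Let $m\in\ell^\infty$ annihilate $\mathcal K_o$, and put $F(z)=\sum_vG_{ov}(z)m_v$. For $\operatorname{Im}z\ge2d$, (6) gives
$$\|G\delta_v\|_1\le L_v:=\sum_p(2d)^{-|vp|},\qquad \mathbb EL_o^2<\infty.$$
The identity $G=-\sum_{j<k}z^{-j-1}A^j+z^{-k}GA^k$, applied to $\delta_o$, yields
$$|F(z)|\le\|m\|_\infty|z|^{-k}(A^kL)_o.$$
Mass transport gives
$$\mathbb E(A^k\mathbf1)_o^2=\mathbb E(A^{2k}\mathbf1)_o\le\mathbb E\deg(o)^{2k}\le(Ck)^{2k}.$$
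The middle step is Hölder's inequality for simple random walk, which is stationary under the degree-biased law. Hence $\mathbb E(A^kL)_o=\mathbb E[L_o(A^k\mathbf1)_o]\le(Ck)^k$.

By Borel–Cantelli, $(A^kL)_o\le C_T(Ck)^k$ for all $k$, almost surely. Optimizing $k$ gives $|F(z)|\le C_T\|m\|_\infty e^{-c|z|}$. A bounded analytic function on a half-plane with this decay vanishes, because its logarithmic integral diverges.

*Continuation.* Lemma 3 and the sub-mean inequality for $|G_{ov}/(g+i)|^s$ show that $\sum_v|G_{ov}|$ almost surely converges locally uniformly on $\Gamma_\omega$. For $R>2d$, this cone meets the half-plane above, so $F=0$ on the cone. The exceptional events do not depend on $m$. By Hahn–Banach, $G(z)\delta_o\in\mathcal K_o$ for all $z\in\Gamma_\omega$.

*Boundary values.* Fatou's lemma gives $\|G(\omega)\delta_o\|_o<\infty$. Lemma 3 makes the $\ell^1$ tails uniformly small in probability as $\eta\to0$. So $G(\omega+i\eta)\delta_o\to G(\omega)\delta_o$ in $\ell^1$, almost surely along a subsequence, and the limit lies in $\mathcal K_o$. Finally, $\operatorname{Im}g=\eta\|G\delta_o\|_2^2\to0$ along this subsequence. By (6), all entries are real. ∎

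### B.3 A smooth component

We use the following theorem of Li [20]. Let $\beta$ be the stationary measure on the projective line of a compactly supported, Zariski dense probability measure on $SL_2(\mathbb R)$. Then, for every smooth compactly supported $\psi$ in the affine chart, the Fourier transform of $\psi\beta$ is $O(|t|^{-c})$ for some $c>0$.

**Lemma 5.** *For $\omega\in\Omega$, the law $\pi$ of $g(\omega)$ dominates a nonzero compactly supported measure whose Fourier transform decays polynomially.*

*Proof.* The variable $\Sigma=\Sigma_o$ is compound Poisson with intensity $d\pi$. Since $d>1$, we can choose $M$, a continuous compactly supported $0\le\chi\le1$ equal to one on $[-M,M]$, and $0<p<\pi([-M,M])$, such that
$$\mathbb E\chi(\Sigma)-dp\ge1/d.$$

For a probability measure $\beta$ with $p\beta\le\pi$, let $\Sigma_\beta$ be compound Poisson with intensity $d(\pi-p\beta)$. Let $\tau_\beta$ be its law weighted by $\chi$ and normalized. Split the summands of $\Sigma$ into those of intensity $dp\beta$ and the rest. The first group is empty with probability $e^{-dp}$, so
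$$e^{-dp}\,\mathbb E\chi(\Sigma_\beta)\ge\mathbb E\chi(\Sigma)-dp\ge1/d.$$
The event that it contains exactly one point gives
$$\operatorname{Law}(\Sigma)\ge dp\,e^{-dp}\,\mathbb E\chi(\Sigma_\beta)\,(\beta*\tau_\beta)\ge p\,(\beta*\tau_\beta).$$

Let $\Phi(\beta)$ be the image of $\beta*\tau_\beta$ under $x\mapsto-1/(\omega+x)$. By (6), $p\Phi(\beta)\le\pi$. So $\Phi$ is a weakly continuous self-map of a nonempty compact convex set of measures on the projective line. By Schauder–Tychonoff it has a fixed point $\beta$.

This $\beta$ is stationary for the matrices $\begin{pmatrix}0&-1\\1&\omega+x\end{pmatrix}$ with $x\sim\tau_\beta$. The support of $\tau_\beta$ is compact and contains both zero and a nonzero point. The two corresponding matrices generate nontrivial upper and lower unipotents, and hence a Zariski dense subgroup. Apply Li's theorem to a cutoff $0\le\psi\le1$ with $\psi\beta\ne0$. ∎

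### B.4 Construction of the probe

*Controlled branches.* The quantity
$$\Xi_r(\omega,T)=\max_{|x|\le r}\bigl(\|G(\omega)\delta_x\|_1+|G_{ox}(\omega)|^{-1}\bigr)$$
is finite for almost every $(\omega,T)$ with $\omega\in\Omega$. By Borel–Cantelli there are constants $C_r$ such that
$$\Xi=\|G(\omega)\delta_o\|_o+\sup_r\Xi_r/C_r$$
is also finite almost everywhere.

Fix a typical $\omega$. Let $\pi_J$ be the law of $g(\omega)$ restricted to the event that $T$ is infinite and $\Xi\le J$. The measure in Lemma 5 has no atoms, whereas finite trees contribute only atoms to $\pi$. Its minimum with $\pi_J$ is therefore nonzero for some integer $J$.

A convolution power of this minimum has a bounded, compactly supported density. The convolution square of that density is continuous. Hence $\pi_J^{*\ell}\ge c\operatorname{Leb}$ on some open interval $I$, for some integer $\ell\ge1$.

*Tuning to resonance.* A leaf has $g=-1/\omega$. A star with $k>4R^2$ leaves, rooted at its center, has $g=g_*:=\omega/(k-\omega^2)>0$. Choose $k$ with $g_*<|I|$, and put $\theta_0=\theta(1,1)$. We can then choose positive integers $n_1,n_2$ with
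$$-\omega+n_1/\omega-n_2g_*\in I,\qquad \theta_0^2n_2\ge3+2R+2b\ell J. \tag{10}$$

Let $S_t(\omega)$ be the event that $|\omega+\Sigma_o|<1/t$ and that the branches of the root are exactly $n_1$ leaves, $n_2$ such stars, and $\ell$ infinite trees with $\Xi\le J$. Then $\mathbb P(S_t(\omega))\ge c/t$ for all integers $t\ge1$. There are countably many choices of $(J,\ell,k,n_1,n_2)$ and rational $c$. So one choice works on a set $\Omega'\subset\Omega$ of positive measure.

Put $I_t(T)=\{\omega\in\Omega':S_t(\omega)\text{ holds}\}$. Its expected measure is at least $c/t$. Its measure is always at most $C/t$, by (9), since $|g|>t$ on it. These sets decrease in $t$. Therefore the event $S$ that every $I_t$ has positive measure has positive probability.

*The resonant vector.* For $\omega\in I_t$, let $u_\omega=G(\omega)\delta_o/g(\omega)$. It equals $1$ at $o$ and $-G^j\delta_j$ on the branch $T_j$, so $\|u_\omega\|_o\le C$. For $x\in T_j$, the resolvent identity gives
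$$u_\omega=\frac{G\delta_x-G^j\delta_x}{G_{ox}},\qquad |G_{ox}|=|g|\,|G^j_{jx}|.$$
The quantities $\|G^j\delta_x\|_1$ and $1/|G^j_{jx}|$ are bounded in terms of $|x|$. This follows from $\Xi\le J$ on infinite branches, and by direct computation on finite ones. Lemma 4 and Fubini's theorem thus show that, almost surely, for almost every $\omega\in I_t$,
$$\operatorname{dist}_{\ell^1}(u_\omega,\mathcal K_x)\le C'_{|x|}/t\quad\text{for all }x. \tag{11}$$

On $S$, let $\bar u_t$ be the Lebesgue average of $u_\omega$ over $I_t$. Off $S$, let it be zero. This sequence is bounded in $L^2(\mathbb P;\ell^2)$. By Mazur's lemma, convex combinations of its tails converge almost surely to a vector $u$, which is measurable and equivariant.

The uniform bound gives $\|u\|_o\le C$ and convergence in the $\ell^1$ norm with weights $(b/2)^{|p|}$. By (11), $u\in\mathcal K_x$ for every $x$. Set $u^o=u$ on the event $S'\subset S$ that the root and all nodes of its finite branches belong to community $1$, and $u^o=0$ otherwise. Note that $\mathbb P(S')>0$. Define $u^x$ by moving the root to $x$.

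*The probe is informative.* Let $\varphi(x)=\mathbb E[y_xW\mid\mathcal O]$. It is the limit of $\kappa^{-r}\sum_{|v|=r}h(\sigma_v)\Theta_{ov}\Theta_{xv}$. Consequently,
$$\varphi(o)\ge0,\qquad|\varphi(x)|\le(b/2)^{|x|}\varphi(o),$$
and $\varphi(x)=\Theta_{ox}\varphi(o)$ on finite branches of the root.

Moreover, $\varphi(o)>0$ almost surely on infinite trees. Indeed, by (3) it vanishes with probability less than one for each root community. It can vanish only if the analogous quantity vanishes for every node of generation $L$, and generation sizes diverge on survival.

On $S'$, we split $\langle u_\omega,\varphi\rangle/\varphi(o)$ into four contributions.

- The root contributes $1$.
- The infinite branches contribute at most $b\ell J$.
- The roots of the finite branches contribute $-\theta_0\sum g_j\le1+2R+\ell J$, because $|\omega+\Sigma_o|<1$.
- The leaves of the stars contribute $-\theta_0^2n_2kg_*/\omega\le-\theta_0^2n_2$.

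By (10), the total is at most $-1$. This inequality passes to averages and to the limit. Thus $\alpha(u)\le-\mathbb E[\varphi(o);S']<0$. ∎

## C Proof of Proposition 2

For any field $u$, define
$$w_{v,r}=\kappa^{-r}\sum_{x\in T_v,\,|vx|=r}\Theta_{vx}u^x.$$
We prove that, on the event $v\in T$,
$$\|w_{v,r}\|_2\to0\quad\text{and}\quad\langle w_{v,r},y\rangle\to\alpha(u)W_v\qquad\text{in }L^2. \tag{12}$$
For the field of Proposition 1, $w_{v,r}\in\mathcal K_o$ and $\alpha(u)\ne0$. Passing to an almost surely convergent subsequence of the conditional norms then proves Proposition 2.

*A second moment bound.* Write $w_r=w_{o,r}$ and $a_x=\|u^x\|_x$. Let $x\wedge x'$ denote the last common ancestor. Moving an endpoint by one step multiplies $|\Theta|$ by at most $b/2$. Also,
$$|\Theta_{ox}\Theta_{ox'}\Theta_{xx'}|=\Theta_{ox}^2\Theta_{x\wedge x',x'}^2.$$
Therefore
$$\sum_{p,p'}|w_r(p)w_r(p')\Theta_{pp'}|\le B_r:=\kappa^{-2r}\sum_{|x|=|x'|=r}\Theta_{ox}^2\Theta_{x\wedge x',x'}^2\,a_xa_{x'}. \tag{13}$$
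The left side dominates $\mathbb E[\langle w_r,y\rangle^2\mid\mathcal O]$.

Under the Palm law of the path to $x$, the side branches are ordinary trees. The nodes $x'$ that split off at depth $j$ contribute $\kappa^{-j}$ times a copy of $N_{r-j}$ to $\kappa^{-r}\sum_{x'}\Theta_{x\wedge x',x'}^2$. This sum is thus bounded in $L^2$. Using $a_{x'}\le C_u$, Cauchy–Schwarz and mass transport,
$$\mathbb EB_r\le CC_u\Bigl(\mathbb E\,\kappa^{-r}\!\sum_{|x|=r}\Theta_{ox}^2a_x^2\Bigr)^{1/2}=CC_u\bigl(\mathbb E[a_o^2N_r]\bigr)^{1/2}\le CC_u(\mathbb Ea_o^4)^{1/4}. \tag{14}$$

Next, $|\langle u^x,u^{x'}\rangle|\le C_u^2b^{-|xx'|}\le C_u^22^{-|xx'|}|\Theta_{xx'}|$. The same decomposition gives
$$\mathbb E\|w_r\|_2^2\le C\sum_{j\le r}\kappa^{-j}4^{-(r-j)}\to0.$$
The upper bounds are sums of nonnegative terms. Both estimates therefore hold for $w_{v,r}$, up to a constant depending on $|v|$.

*Local fields.* Suppose that $u^x$ is supported on, and determined by, the $k$-hop neighborhood of $x$. Group the terms of $\langle w_r,y\rangle$ by their ancestor $p$ in generation $r-k$. This gives
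$$\langle w_r,y\rangle=\kappa^{-(r-k)}\sum_{|p|=r-k}\Theta_{op}\Upsilon_p,$$
where $\Upsilon_p$ is a fixed square-integrable function of the labeled subtree at $p$. It is odd in the labels, so its conditional mean given $\mathcal F_{r-k}$ is $\phi(\sigma_p)y_p$ for some function $\phi$.

The centered terms are conditionally independent and have total variance $O(\kappa^{-r})$. By (3), $\langle w_r,y\rangle\to\langle\phi,h\rangle_\rho W$. The same argument applies in each $T_v$, with the same constant.

To identify this constant, multiply by $h(\sigma_o)y_o$ and use mass transport:
$$\mathbb E\bigl[h(\sigma_o)y_o\langle w_r,y\rangle\bigr]=\mathbb E\bigl[\langle u^o,y\rangle M_r(h)\bigr]\to\alpha(u).$$
Since $\mathbb E[h(\sigma_o)y_oW]=1$, this proves (12) for local fields.

*General fields.* Truncate $u^o$ to depth $k$ and take its conditional expectation given the first $k$ generations of $\mathcal O$. This gives local fields $u_k$ with the same bound $C_u$. By martingale convergence, $\|u^o-u_k^o\|_o\to0$ in $L^4$, and so $\alpha(u_k)\to\alpha(u)$. Applying (13) and (14) to $u-u_k$ controls the approximation error uniformly in $r$. ∎

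## D Proof of Theorem 2

Suppose that the weights $w$ are functions of some observed data, and let $m_v$ be the conditional mean of $y_oy_v$ given those data. Keeping only the noise term of $\mathbb E\hat y_o^2$ gives
$$1-\mathbb E(y_o-\langle w,X\rangle)^2\le\mathbb E\bigl[2\varepsilon\langle w,m\rangle-\|w\|_2^2\bigr]\le\varepsilon^2\,\mathbb E\|m\|_2^2. \tag{15}$$
If $w$ is confined to a subspace, $m$ may be replaced by its projection on that subspace.

**Part 1.** By (2), $\mathbb E\|m\|_2^2\le\sum_{r\ge0}\kappa_0^r$. ∎

**Part 2.** Let $\lambda$ be a $\lambda_k$ of largest modulus. Apply Proposition 1 and Appendix C to the auxiliary model on the same tree with $q=1$ and $\theta=\lambda$. This gives blind vectors $w_r\in\mathcal K_o$ with $\mathbb E\|w_r\|_2^2\to0$. For the actual labels, (2), (13) and (14) show that $\mathbb E\langle w_r,y\rangle^2\le C$.

Put $\mu_r(t)=\mathbb E\sum_pw_r(p)t^{|p|}$, so that $\mathbb E[y_o\langle w_r,y\rangle]=\sum_kc_k\mu_r(\lambda_k)$. There are three kinds of terms.

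- By (12), $\mu_r(\lambda)\to\alpha(u)\ne0$.
- Applying (12) to the field $(-1)^{|xp|}u^x(p)$ shows that $(-1)^r\mu_r(-\lambda)$ converges.
- If $|t|<|\lambda|$, let $\tau=\max(|t|,|\lambda|/2)$. For $|x|=r$ we have $|t|^{|p|}\le\tau^rb^{|xp|}$. Hence $|\mu_r(t)|\le C_u(\tau/|\lambda|)^r\to0$.

So $\mathbb E[y_o\langle w_r,y\rangle]$ has a nonzero limit along at least one parity of $r$. Rescale $w_r$ by a suitable constant independent of $\varepsilon$. Then apply (1), conditioned on $T$, and Lemma 1. ∎

**Part 3.** On the regular tree, $f(A)\delta_o$ is constant on each generation. Let $Z_r$ be the size of generation $r$. By (15),
$$V_{\rm node}(\varepsilon)\le\varepsilon^2\sum_{r\ge0}Z_r^{-1}\,\mathbb E\Bigl(\sum_{|v|=r}\Theta_{ov}\Bigr)^2.$$
For each $v$, at most $d^{r-j}$ nodes $v'$ of the same generation split from it at depth $j$. Conditioning on the communities along the common path, and using the spectral decomposition behind (2), gives
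$$\mathbb E[\Theta_{ov}\Theta_{ov'}]\le(\max\theta^2)^j(\kappa_0/d)^{r-j}.$$
Summing over $0\le j\le r$ and over $r$ proves the bound. ∎
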